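# The Tight Gap between Federated and Centralized Nesterov Accelerated Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedNAG is a federated learning algorithm in which workers run Nesterov Accelerated Gradient (NAG) and periodically average their weights and momenta. Its analysis by Yang et al. rests on a bound for the gap between FedNAG and centralized NAG that is exponential in the number $x$ of local iterations. We determine how far this bound can be improved. For convex, $\rho$-Lipschitz, $\beta$-smooth losses with gradient divergence $\delta$, step size $\eta\le1/\beta$ and momentum $\gamma$, the worst-case gap is

$$\Theta\big(\eta\delta x+\eta\min\{\delta r^x,\rho\}\big),$$

with constants depending only on $\eta\beta$ and $\gamma$. We give $r$ in closed form. It exceeds one exactly when $\eta\beta>2(1-\gamma)^2/(1-\gamma+2\gamma^2)$. Two equally weighted workers in three dimensions attain the lower bound. The exponential growth stops at height $O(\eta\rho/(1-\gamma)^2)$. This height is attained up to an absolute constant once the step size exceeds the threshold by a large enough absolute factor.

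## 1 Introduction

Federated learning (FL) trains one model on data held by many workers. Communication is expensive, so each worker performs several local iterations between aggregations [2]. A basic question is how far the averaged model can move from the model that centralized training would have produced.

Yang, Bao, Yuan, Tran and Zomaya [1] study this question for FedNAG. Their Theorem 1 bounds the gap after $x$ local iterations by a function $h(x)$, on which their later theorems are built. For every positive step size, $h(x)$ grows exponentially. Without momentum, such growth is an artifact of the proof, because gradient steps on smooth convex losses are nonexpansive [4]. With momentum, nearby trajectories can separate exponentially [5], [6]. These facts leave open whether the separation survives averaging, which parameters permit it, how fast it is, and how long it lasts.

We answer all four questions in three steps. (1) An explicit quadratic identity gives an upper bound with a base $r$ that equals one up to a step size threshold. (2) We show that NAG with constant momentum stays near a nonexpansive iteration for all time, which caps the exponential growth. (3) We construct two-worker instances that match both bounds.

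Above the threshold, the worst-case gap therefore has three phases when $\rho/\delta$ is large. It grows like $r^x$ for about $\log_r(\rho/\delta)$ iterations. It then stays on a plateau whose order is independent of $\delta$, until $x$ is of order $\rho/\delta$. After that it grows linearly.

## 2 Related Works

### 2.1 Gap Bounds in Federated Learning

Wang et al. [3] compare FedAvg with a virtual centralized sequence. Liu et al. [9] extend this approach to Polyak's momentum, and [1] extends it to NAG. All three obtain exponential upper bounds. We know of no earlier matching lower bound with momentum.

### 2.2 Stability of Momentum in Machine Learning

The closest lower bounds concern two centralized runs. Yuan and Ma [5] show that standard strongly convex NAG can amplify small initial differences exponentially when the condition number is at least 25. Attia and Koren [6] treat the momentum schedule $(t-1)/(t+2)$. Along a subsequence of times, they amplify an initial difference $\epsilon$ to $\min\{\rho/(3\beta),c\epsilon e^{c'\eta\beta t}\}$, and they leave the correct dependence on $\eta$ open. Our results settle the constant-momentum analogue of that question for perturbations of the loss.

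For stochastic NAG with constant momentum, Lei, Wang and Yuan [7] prove on-average stability when $\eta\beta\le 2(1-\gamma)^2/(3+6\gamma+5\gamma^2-2\gamma^3)$. They also give a polynomial on-average bound for varying momentum. Kovachki and Stuart [8] compare constant momentum with gradient flow on bounded time intervals.

**Table 1. Comparison between bounds for NAG**

| Work | Quantity | Result |
|---|---|---|
| [1] | FedNAG gap | exponential upper bound for every step size |
| [5], [6] | distance between two runs | exponential lower bounds, base not matched |
| [7] | on-average stability | polynomial upper bounds |
| This paper | FedNAG gap | matching bounds, exact threshold and base, plateau |

### 2.3 Proof Techniques

Deriving quadratic Lyapunov functions from a sector condition follows Lessard et al. [10]. Our plateau bound uses averaged tangent planes, as in estimate sequences [15], and sums convexity residuals in the spirit of Nochetto et al. [11]. Planar cycles and spirals serve as hard trajectories for heavy ball in [12], [13]. Moving down a slope to meet new curvature is an idea from [6]. We build our losses by smooth convex interpolation [14].

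## 3 System Model and Preliminaries

### 3.1 Overview

An *instance* consists of an initial point in $\mathbb R^d$, sample counts $D_1,\dots,D_N$ with sum $D$, and losses $F_1,\dots,F_N$. As in [1], we assume:

1. Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth.
2. The global loss $F=\sum_iD_iF_i/D$ has a minimizer.
3. $\|\nabla F_i-\nabla F\|\le\delta_i$ everywhere, and $\sum_iD_i\delta_i/D\le\delta$.

Throughout, $0<\gamma<1$ and $0<\eta\beta\le1$. This includes the range $\eta\beta(1+\gamma)\le1$ used in the convergence theorems of [1]. We write

$$s=\eta\beta,\qquad a=1+\gamma,\qquad\theta=1-\gamma,\qquad\lambda=\eta/\theta .$$

### 3.2 Algorithm

NAG with inputs $g_0,g_1,\dots$ is the recursion

$$v_{t+1}=\gamma v_t-\eta g_t,\qquad w_{t+1}=w_t+\gamma v_{t+1}-\eta g_t. \tag{1}$$

A *run on $f$* uses $g_t=\nabla f(w_t)$. In FedNAG, worker $i$ performs a run on $F_i$, starting from the common initial point with zero momentum. Every $\tau$ iterations, all weights and momenta are replaced by their averages with coefficients $D_i/D$. We write $w(t)$ for the average weight at any iteration $t$.

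### 3.3 Preliminary Analysis

**Virtual updates.** Let $w_{[k]}(t)$ be the run on $F$ started from the averaged weight and momentum at time $(k-1)\tau$. The *worst-case gap* is

$$H(x)=\sup\|w(t)-w_{[k]}(t)\|,\qquad t=(k-1)\tau+x,$$

where the supremum is over all instances, all $\tau\ge x$ and all $k$. Theorem 1 of [1] gives $H(x)\le h(x)$. The function $h$ grows like $\eta\delta r_0^x$, where $r_0>1$ is the larger root of $X^2=(1+s)(aX-\gamma)$.

**Pairs of runs.** A *$(\delta,\rho)$-pair* consists of runs $w_t,\tilde w_t$ on convex, $\rho$-Lipschitz, $\beta$-smooth functions $f,\tilde f$ with $\|\nabla f-\nabla\tilde f\|\le\delta$ everywhere. Both runs start from the same $(w_0,v_0)$, with $\|v_0\|\le\lambda\rho$.

Local updates and averaging preserve $\|v\|\le\lambda\rho$. Within any interval, worker $i$ and the virtual run therefore form a $(\delta_i,\rho)$-pair. By the triangle inequality, a bound for pairs that is affine and nondecreasing in $\delta$ also bounds $H$.

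**Equivalent forms.** With $y_t=w_t-\gamma v_t$ and $y_{-1}=y_0-v_0$, recursion (1) gives

$$y_{t+1}=w_t-\eta g_t=y_t+v_{t+1},\qquad w_t=ay_t-\gamma y_{t-1}. \tag{2}$$

If $v_0=0$, then

$$w_{t+1}-w_t=-\eta\Big(g_t+\sum_{j=0}^t\gamma^{t-j+1}g_j\Big). \tag{3}$$

The coefficients in the parentheses are positive and sum to $n_t=(1-\gamma^{t+2})/\theta\in[1,1/\theta]$.

**Property of the losses.** Every convex $\beta$-smooth $f$ satisfies [15, Theorem 2.1.5]

$$f(w')\ge f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac1{2\beta}\|\nabla f(w')-\nabla f(w)\|^2. \tag{4}$$

Adding (4) to its version with $w,w'$ exchanged gives

$$\|\nabla f(w')-\nabla f(w)\|^2\le\beta\langle\nabla f(w')-\nabla f(w),w'-w\rangle. \tag{5}$$

## 4 Gap Analysis of FedNAG

We first bound $H(x)$ from above in two ways. We then show that the smaller of the two bounds is tight.

### 4.1 Bounding $H(x)$ from Above

Define

$$s^*=\frac{2\theta^2}{1-\gamma+2\gamma^2},\qquad \sigma=\max\Big\{\frac s{2-s},\frac{\theta^2}{\gamma a}\Big\},\qquad P=\sqrt{\gamma(a^2\sigma-\theta^2)},$$

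$$r=\sqrt{1+\frac{(P-\theta)^2}{2P-\theta^2}}. \tag{6}$$

The two entries in the maximum coincide at $s=s^*$. If $s\le s^*$, then $P=\theta$ and $r=1$. If $s>s^*$, then $P>\theta$ and $r>1$.

**Theorem 1.** *For $x\ge1$, both $H(x)$ and the distance $\|w_x-\tilde w_x\|$ in any $(\delta,\rho)$-pair are at most*

$$\Big(1+\frac{\gamma a^2}{P(P+2\gamma)}\Big)\,\eta\delta\sum_{j=1}^{x}r^j .$$

*For $s\le s^*$, this equals $(1+\gamma^2)\eta\delta x/(1-\gamma)$.*

*Proof.* See Appendix A.

**Theorem 2.** *For $x\ge1$, the same two quantities are at most*

$$\frac{\eta\delta x}{1-\gamma}+\frac{5\eta\rho}{(1-\gamma)^2}.$$

*Proof.* See Appendix B.

Two observations follow.

① **Role of $\rho$.** In [1], Lipschitz continuity serves to convert a weight gap into a loss gap. Theorem 2 shows that it also makes the weight gap eventually linear, for every $s\le1$.

② **Loss gap.** Multiplying either bound by $\rho$ bounds $F(w(t))-F(w_{[k]}(t))$ in every interval.

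### 4.2 Bounding $H(x)$ from Below

**Theorem 3.** *There are $c,C>0$, depending only on $s$ and $\gamma$, such that for all $x\ge2$ and $0<2\delta\le\rho$,*

$$c\,\eta\big(\delta x+\min\{\delta r^x,\rho\}\big)\le H(x)\le C\,\eta\big(\delta x+\min\{\delta r^x,\rho\}\big).$$

*The lower bound is attained in the first interval by two equally weighted workers in dimension at most three.*

*Proof.* See Appendix C.

The next theorem determines the dependence on $\gamma$ after the exponential phase.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. If $0<2\delta\le\rho$, $s\ge C_0(1-\gamma)^2$ and $x\ge C_0\ln(\rho/\delta)/(1-\gamma)$, then*

$$H(x)\ge c_0\Big(\frac{\eta\delta x}{1-\gamma}+\frac{\eta\rho}{(1-\gamma)^2}\Big).$$

*Proof.* See Appendix C.

These theorems have the following consequences.

① **Exact threshold.** A bound of the form $\delta\cdot\mathrm{poly}(x)$ holds for all small $\delta$ if and only if $s\le s^*$. For $\gamma\le1/3$, this covers every $s\le1$.

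② **Exact base.** Among bounds proportional to $\delta$, the best possible base is $r$. It is strictly smaller than the base $r_0$ of [1] (Appendix A.3). As $\gamma\to1$ with $s$ fixed, $r^2\to1+\sqrt{s/(2-s)}$.

③ **Exact plateau.** Since $\theta^2\le s^*\le\frac{16}7\theta^2$, Theorem 4 applies from an absolute factor above the threshold. There, neither term of Theorem 2 can be improved by more than an absolute constant.

④ **Effect of $\delta$.** Above the threshold, nearly identical losses give little protection. Halving $\delta$ delays the plateau by only about $\log_r2$ iterations.

## 5 Comparison between FedAvg and FedNAG

Let $\hat H(x)$ be the worst-case gap of FedAvg, which is the case $\gamma=0$, with the same $\eta,\beta,\delta,\rho$.

**Theorem 5.** *For $0<2\delta\le\rho$, with constants depending only on $s$ and $\gamma$,*

$$\sup_{x\ge2}\frac{H(x)}{\hat H(x)}=\begin{cases}\Theta(1),&s\le s^*,\\[2pt] \Theta\Big(\dfrac{\rho/\delta}{\ln(\rho/\delta)}\Big),&s>s^*.\end{cases}$$

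*Proof.* See Appendix D.

① **Discussion of $\eta$.** The comparison in [1] takes $\eta\to0$, where both gaps vanish. Theorem 5 identifies the exact step size, $s^*/\beta$, up to which the two gaps remain comparable. Beyond it, their worst ratio is unbounded as the workers become more similar.

## 6 Numerical Values

Table 2 evaluates the formulas at two momentum values used in [1]. No training experiments are involved.

**Table 2. Previous and optimal bases**

| $\gamma$ | $s^*$ | $\eta\beta$ | $r_0$ from [1] | $r$ from (6) |
|---|---|---|---|---|
| 0.5 | 0.5 | 0.5 | 1.843 | 1 |
| 0.9 | 0.0116 | 0.01 | 1.067 | 1 |
| 0.9 | 0.0116 | 0.1 | 1.364 | 1.056 |
| 0.9 | 0.0116 | 0.5 | 2.250 | 1.194 |

## 7 Conclusion

We have determined the order of the worst-case gap between FedNAG and centralized NAG, including its threshold, exponential base and plateau. The lower bounds concern the weight gap rather than the final training loss, and the hard instance may depend on $x$. We do not claim that the constants of Theorem 3 are uniform as $s$ decreases to $s^*$.

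## Appendix A: Proof of Theorem 1

We establish a quadratic identity and use it to bound the distance in a pair. We then find its equality case, which is needed for the lower bound.

Put

$$q=\frac P{2\gamma},\quad\kappa=\frac{a^2}{4\gamma},\quad\nu=1-\sigma,\quad u=\frac\sigma q,\quad\chi=\frac\gamma{r^2},\quad b=\frac{a(2-u)}{2\chi}.$$

We have $\kappa-1=\theta^2/(4\gamma)$ and $r^2=P(P+2\gamma)/(2P-\theta^2)$. These give, in turn,

$$q^2=1-\kappa\nu,\qquad\chi=\frac{1+q-\kappa}{q(1+q)},\qquad\nu\chi=1-u,$$

$$M:=\kappa+\chi q^2=q+\frac\kappa{1+q}=\chi+\kappa u. \tag{7}$$

Define the positive definite quadratic form

$$W(y,y')=\gamma\Big\|y'-\frac a{2\gamma}y\Big\|^2+\chi q^2\|y\|^2=M\|y\|^2-a\langle y,y'\rangle+\gamma\|y'\|^2 .$$

**Lemma 1.** *For any vectors $y_+,y,y_-$, let $w=ay-\gamma y_-$ and $S=\sigma(\|w\|^2-\|y_+\|^2)-\|w-y_+\|^2$. Then*

$$u\big[W(y_+,y)-r^2W(y,y_-)\big]+S+\chi\|y_+-by+r^2y_-\|^2=0 .$$

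*Proof.* Write $S=-\nu\|w\|^2+2\langle w,y_+\rangle-(1+\sigma)\|y_+\|^2$ and expand. The six coefficients are as follows.

| Term | Coefficient |
|---|---|
| $\langle y_+,y_+\rangle$ | $uM+\chi-1-\sigma$ |
| $\langle y_+,y\rangle$ | $a(2-u)-2\chi b$ |
| $\langle y_+,y_-\rangle$ | $2\chi r^2-2\gamma$ |
| $\langle y,y_-\rangle$ | $2ar^2(u+\nu\chi-1)$ |
| $\langle y_-,y_-\rangle$ | $\gamma r^2(1-u-\nu\chi)$ |
| $\langle y,y\rangle$ | $r^2[u\chi-uM-4\kappa\nu\chi+\kappa(2-u)^2]$ |

The first vanishes because $uM=\sigma+\kappa\sigma/(q(1+q))$ and $\kappa\sigma=q^2+\kappa-1$. The next four vanish by the definitions and $\nu\chi=1-u$. The last equals $r^2u(\chi-M+\kappa u)$, which is zero by (7). ∎

### A.1 Bounding $\|w_x-\tilde w_x\|$

Let $\Delta y_t=\tilde y_t-y_t$, $\Delta w_t=\tilde w_t-w_t$, and $G=\eta(\nabla f(\tilde w_t)-\nabla f(w_t))$. Apply Lemma 1 with $y=\Delta y_t$, $y_-=\Delta y_{t-1}$ and $y_+=\Delta w_t-G$. By (5),

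$$\|\Delta w_t\|^2-\|y_+\|^2\ge(2/s-1)\|G\|^2\ge\|G\|^2/\sigma .$$

Thus $S\ge0$, and $W(y_+,y)\le r^2W(y,y_-)$.

By (2), $\|\Delta y_{t+1}-y_+\|\le\eta\delta$. Since $\sqrt W$ is a norm, $U_t=\sqrt{W(\Delta y_t,\Delta y_{t-1})}$ satisfies

$$U_0=0,\qquad U_{t+1}\le rU_t+\sqrt M\,\eta\delta .$$

Write $\Delta w_t=\frac a2\Delta y_t-\gamma(\Delta y_{t-1}-\frac a{2\gamma}\Delta y_t)$. Cauchy–Schwarz gives

$$\|\Delta w_t\|^2\le\Big(\frac{a^2}{4\chi q^2}+\gamma\Big)U_t^2=\frac{r^2M}{q^2}U_t^2 .$$

Hence $\|\Delta w_x\|\le(M/q)\,\eta\delta\sum_{j=1}^xr^j$. By (7), $M/q=1+\gamma a^2/(P(P+2\gamma))$, which equals $(1+\gamma^2)/\theta$ when $P=\theta$. This proves Theorem 1. ∎

### A.2 The Equality Case

Identify $\mathbb R^2$ with $\mathbb C$. For $|z|>1$, define the nonzero number

$$\mu(z)=1-\frac{z^2}{az-\gamma}=-\frac{(z-1)(z-\gamma)}{az-\gamma}. \tag{8}$$

**Lemma 2.** *If $s>s^*$, there is $z\in\mathbb C$ with $|z|=r$ and $|\mu(z)|^2=s\operatorname{Re}\mu(z)$.*

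*Proof.* Here $\sigma=s/(2-s)\le1$, so $\nu\ge0$ and $q\le1$. We first show $b^2\le4r^2$, which is equivalent to $\kappa(2-u)^2\le4\chi$. Note that

$$E:=q^2-(\kappa-1)(1+2q)=\frac{(P-\theta)(P+\gamma\theta)}{4\gamma^2}>0 .$$

If $\nu=0$, then $q=u=1$ and $4\chi-\kappa=4-3\kappa=E>0$.

If $\nu>0$, multiplication by $\nu$ turns the claim into $(1-q^2)(2-u)^2\le4(1-u)$, that is, $u^2\le q^2(2-u)^2$. It suffices to show $u\le q(2-u)$, or equivalently $\sigma(1+q)\le2q^2$. This holds because $\kappa[2q^2-\sigma(1+q)]=(1-q)E$.

Therefore a root $z$ of $z^2-bz+r^2$ has modulus $r$. Apply Lemma 1 to $(y_+,y,y_-)=(z^2,z,1)$. The bracket and the final square vanish, so $S=0$. With $\mu=\mu(z)$ we have $y_+=(1-\mu)w$. Thus $\sigma(2\operatorname{Re}\mu-|\mu|^2)=|\mu|^2$, which is the claim. ∎

### A.3 Comparing $r$ and $r_0$

The inequality $r<r_0$ is clear when $r=1$. Otherwise, consider $\Gamma(z)=-1/\mu(z)=\sum_{t\ge0}n_tz^{-t-1}$, which decreases on $(1,\infty)$. The point $z$ of Lemma 2 has $|\mu|\le s$, and it is not a positive real because $\operatorname{Re}\mu>0$. Hence $\Gamma(r)>|\Gamma(z)|\ge1/s=\Gamma(r_0)$, so $r<r_0$.

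## Appendix B: Proof of Theorem 2

We define a stable reference iteration, show that NAG stays near it for all time, and combine the two facts.

Write $w^+=w-\eta\nabla f(w)$ and $f^+(w)=f(w)-\frac\eta2\|\nabla f(w)\|^2$. Inequality (4) remains true with $\eta$ in place of $1/\beta$. It then rearranges to

$$f^+(w')\ge f^+(w)+\langle\nabla f(w),(w')^+-w^+\rangle. \tag{9}$$

For a point $p$, let $\hat p$ minimize $f(\cdot)+\|\cdot-p\|^2/(2\gamma\lambda)$, and let $Q=\nabla f(\hat p)$. Then $\hat p=p-\gamma\lambda Q$. Define

$$\Phi_f(p)=\hat p^{\,+}=p-\lambda Q .$$

**Lemma 3.** *The map $\Phi_f$ is nonexpansive, and $\|\Phi_f(p)-\Phi_{\tilde f}(p)\|\le\lambda\delta$ for all $p$.*

*Proof.* For two points and the same function, (5) gives

$$\langle\Delta Q,\Delta p\rangle=\langle\Delta Q,\Delta\hat p\rangle+\gamma\lambda\|\Delta Q\|^2\ge\lambda\|\Delta Q\|^2 .$$

Hence $\|\Delta p-\lambda\Delta Q\|\le\|\Delta p\|$.

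For one point and two functions, let $\hat p,\tilde p$ be the minimizers and $Q,\tilde Q$ the gradients. Then

$$Q-\tilde Q=[\nabla f(\hat p)-\nabla f(\tilde p)]+[\nabla f(\tilde p)-\nabla\tilde f(\tilde p)].$$

The first bracket has nonpositive inner product with $Q-\tilde Q=-(\hat p-\tilde p)/(\gamma\lambda)$. The second has norm at most $\delta$. Thus $\|Q-\tilde Q\|\le\delta$. ∎

**Lemma 4.** *For a run on $f$ with $\|v_0\|\le\lambda\rho$, let $p_1=y_1$ and $p_{t+1}=\Phi_f(p_t)$. Then $\|y_t-p_t\|\le\sqrt5\,\lambda\rho/\theta$ for all $t\ge1$.*

*Proof.* Put $m_t=-v_t/\lambda$. Then

$$m_{t+1}=\gamma m_t+\theta g_t,\qquad y_{t+1}=y_t-\lambda m_{t+1},\qquad\|m_t\|\le\rho .$$

For $t\ge1$, let $\phi_t=f^+(w_{t-1})$ and $T_t(p)=\phi_t+\langle g_{t-1},p-y_t\rangle$. Since $y_t=w_{t-1}^+$, inequality (9) says that $T_t(w^+)\le f^+(w)$ for every $w$. Define

$$\ell_1(p)=\phi_1+\langle m_1,p-y_1\rangle,\qquad\ell_{t+1}=\gamma\ell_t+\theta T_{t+1}.$$

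The affine function $\ell_t$ has slope $m_t$. It equals a convex combination of $T_1,\dots,T_t$ plus $\gamma^t\langle m_0-g_0,\cdot-y_1\rangle$. Therefore

$$\ell_t(w^+)\le f^+(w)+2\gamma^t\rho\|w^+-y_1\|\quad\text{for all }w. \tag{10}$$

*Step 1: the residuals have bounded sum.* Let $R_t=\phi_t-\ell_t(y_t)$, so $R_1=0$. Using $T_{t+1}(y_t)\le\phi_t$, we obtain

$$\begin{aligned}
R_{t+1}&=\gamma\big[R_t+\phi_{t+1}-\phi_t-\langle m_t,y_{t+1}-y_t\rangle\big]\\
&\le\gamma\big[R_t+\langle g_t-m_t,y_{t+1}-y_t\rangle\big]\\
&=\gamma R_t-\frac{\gamma\lambda}\theta\langle m_{t+1}-m_t,m_{t+1}\rangle\\
&\le\gamma R_t+\frac{\gamma\lambda}{2\theta}\big(\|m_t\|^2-\|m_{t+1}\|^2\big).
\end{aligned}$$

The partial sums $\Sigma_n=\sum_{t=1}^nR_t$ thus satisfy $\Sigma_{n+1}\le\gamma\Sigma_n+\lambda\rho^2/(2\theta)$. By induction, $\Sigma_n\le\lambda\rho^2/(2\theta^2)$.

*Step 2: the residuals control the distance.* Let $d_t=y_t-p_t$. For $t\ge2$, take $w=\hat p_{t-1}$ and $Q=\nabla f(w)$, so that $w^+=p_t$. Since $\|p_t-y_1\|\le(t-1)\lambda\rho$, inequalities (10) and (9) give

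$$\phi_t-R_t-\langle m_t,d_t\rangle\le f^+(w)+\epsilon_t\le\phi_t-\langle Q,d_t\rangle+\epsilon_t,$$

where $\epsilon_t=2(t-1)\gamma^t\lambda\rho^2$. Hence $\langle m_t-Q,d_t\rangle\ge-R_t-\epsilon_t$. Because $d_{t-1}=d_t+\lambda(m_t-Q)$, it follows that

$$\|d_t\|^2\le\|d_{t-1}\|^2+2\lambda(R_t+\epsilon_t).$$

Finally, $d_1=0$ and $\sum_t\epsilon_t\le2\lambda\rho^2/\theta^2$. Summing gives $\|d_t\|^2\le5\lambda^2\rho^2/\theta^2$. ∎

*Proof of Theorem 2.* In a pair, $\|y_1-\tilde y_1\|\le\eta\delta\le\lambda\delta$. Lemma 3 then gives $\|p_x-\tilde p_x\|\le\lambda\delta x$. By Lemma 4 and $\|w_x-y_x\|\le\gamma\lambda\rho$, applied to both runs,

$$\|w_x-\tilde w_x\|\le\lambda\delta x+(2\sqrt5+2\gamma\theta)\frac{\lambda\rho}\theta\le\lambda\delta x+\frac{5\eta\rho}{\theta^2}.\qquad∎$$

## Appendix C: Proofs of Theorems 3 and 4

The argument has four steps. (1) A one-dimensional instance gives the linear term. (2) We realize an expanding planar spiral as a run on a convex loss in three dimensions. (3) We show that a constant fraction of the separation survives averaging. (4) We choose one spiral for each theorem. All runs start at the origin with zero momentum.

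### C.1 The Linear Term

**Lemma 5.** *For $0\le\gamma<1$, $2\delta\le\rho$ and $x\ge2$,*

$$H(x)\ge\max\Big\{\frac{s\eta\delta}2,\ \frac{\eta\delta x}{2\theta}-\frac{\eta\delta}{\theta^2}-\frac\delta{2\beta}\Big\}.$$

*Proof.* On $\mathbb R$, let $F'(w)=\max\{-\delta,\min\{\beta w,0\}\}$. Take $F_1=F-\delta w$ and $F_2=F+\delta w$ with equal weights. The virtual run stays at the minimizer $0$.

By (3), worker 1 moves right and always has input $-\delta$. Its position at time $x$ is $\eta\delta\sum_{t<x}n_t\ge\lambda\delta x-\eta\delta/\theta^2$.

Let $(w_t,v_t)$ be the state of worker 2. Its inputs $g_t$ lie in $[0,\delta]$, so $v_t\in[-\lambda\delta,0]$. The quantity $\bar w_t=w_t+\gamma^2v_t/\theta$ satisfies $\bar w_{t+1}=\bar w_t-\lambda g_t$. It decreases only when $w_t>-\delta/\beta$, and then by at most $\lambda\delta$. Thus

$$w_t\ge\bar w_t\ge-\frac\delta\beta-\frac{\gamma^2\lambda\delta}\theta-\lambda\delta\ge-\frac\delta\beta-\frac{\eta\delta}{\theta^2}.$$

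Averaging the two positions gives the second bound.

The sum of the two positions follows (1) with inputs $F'(w_t)\le0$, so it is nondecreasing by (3). Since $F'(w_1)=F'(-a\eta\delta)\le-s\delta$, the sum is at least $s\eta\delta$ from time 2 onward. This gives the first bound. ∎

### C.2 Realizing a Spiral

Fix $0<\beta_0\le\beta$. For triples $(w_i,g_i,f_i)$ of a point, a vector and a number, define

$$I(i,j)=f_j-f_i-\langle g_i,w_j-w_i\rangle-\frac{\|g_j-g_i\|^2}{2\beta_0}.$$

With $p_i=w_i-g_i/\beta_0$ and $\phi_i=f_i-\|g_i\|^2/(2\beta_0)$, this is

$$I(i,j)=\phi_j-\phi_i-\langle g_i,p_j-p_i\rangle. \tag{11}$$

The following lemma is the interpolation theorem of [14] with a growth condition added.

**Lemma 6.** *Suppose finitely many triples satisfy $I(i,j)\ge0$ and $\|g_i\|\le\rho_0$ for all $i,j$. Then there is a convex, $\beta_0$-smooth, $\rho_0$-Lipschitz $f$ such that $\nabla f(w_i)=g_i$ for all $i$ and $f(w)-\rho_0\|w\|$ is bounded below.*

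*Proof.* Let $\psi(p)$ be the maximum of $\rho_0\|p\|-K$ and the functions $\phi_i+\langle g_i,p-p_i\rangle$. For large $K$, (11) gives $\psi(p_i)=\phi_i$ and $g_i\in\partial\psi(p_i)$. The Moreau envelope

$$f(w)=\min_p\Big\{\psi(p)+\frac{\beta_0}2\|w-p\|^2\Big\}$$

is convex, $\beta_0$-smooth and $\rho_0$-Lipschitz, and $f\ge\psi-\rho_0^2/(2\beta_0)$. At $w_i$ the minimizer is $p_i$, so $\nabla f(w_i)=\beta_0(w_i-p_i)=g_i$. ∎

Now fix $\delta_0>0$ and $z\in\mathbb C$ with $|z|>1$, and put $\mu=\mu(z)$. The *spiral* $\xi_t\in\mathbb C$ is the weight sequence of (1) with inputs $g_t-\delta_0$, where $g_t=\mu\xi_t/\eta$.

Put $\pi_t=1-g_t/\delta_0$. By (2), we have $\pi_0=1$, $\pi_1=1-a\mu$, and

$$\pi_{t+1}=(1-\mu)(a\pi_t-\gamma\pi_{t-1})\qquad(t\ge1).$$

By (8), the characteristic roots are $z$ and $z'=\gamma z/(az-\gamma)$, and $|z'|\le\gamma$. Since $\pi_1=z+z'-\gamma$,

$$\xi_t=\frac{\eta\delta_0}\mu(1-\pi_t),\qquad\pi_t=\alpha z^t+(1-\alpha)(z')^t,\qquad\alpha=\frac{z-\gamma}{z-z'}\ne0. \tag{12}$$

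Multiplication by a nonreal $\mu$ is not a gradient field. The next lemma uses a third coordinate to compensate for this.

**Lemma 7.** *Suppose there are numbers $f_0,\dots,f_x$, lengths $l_0,\dots,l_{x-1}\ge0$ with partial sums $L_t=\sum_{j<t}l_j$, and $\rho_0>0$ such that:*

*(a) any two of the triples $(\xi_t,g_t,f_t)$ and $(-\xi_t,-g_t,f_t)$, with time indices $t,t'\le x$, satisfy $I\ge-\beta_0(L_t-L_{t'})^2$;*

*(b) $|g_t|\le\rho_0/2$ for $t\le x$, $\ l_t\le\eta n_t\rho_0/12$ for $t<x$, and $\beta_0L_x\le\rho_0/4$.*

*Then there is a convex, $\beta$-smooth, $\rho_0$-Lipschitz function $f(\xi,\omega)$ on $\mathbb C\times\mathbb R$, even in $\xi$, with $f-\rho_0\|\cdot\|$ bounded below. The run on $f-\delta_0\operatorname{Re}\xi$ has planar component $\xi_t$ for all $t\le x$.*

*Proof.* Let $G_t=\rho_0/2-\beta_0L_t\in[\rho_0/4,\rho_0/2]$, and let $\omega_t$ follow (1) with inputs $-G_t$. By (3) and (b), $\omega_{t+1}-\omega_t\ge3l_t$. Define $e_0=0$ and

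$$e_{t+1}=e_t-\tfrac12(G_t+G_{t+1})(\omega_{t+1}-\omega_t).$$

With $j$ ranging over $\min(t,t')\le j<\max(t,t')$,

$$e_{t'}-e_t+G_t(\omega_{t'}-\omega_t)=\beta_0\sum_j\Big|\frac{L_j+L_{j+1}}2-L_t\Big|(\omega_{j+1}-\omega_j)\ge\frac32\beta_0(L_t-L_{t'})^2 .$$

The triples $(\omega_t,-G_t,e_t)$ therefore satisfy $I\ge\beta_0(L_t-L_{t'})^2$.

The quantity $I$ is additive over orthogonal coordinates. By (a), the triples

$$\big((\pm\xi_t,\omega_t),\ (\pm g_t,-G_t),\ f_t+e_t\big)$$

satisfy the hypotheses of Lemma 6. Average the resulting function with its reflection in $\xi$. Since the triples are symmetric, this preserves the prescribed gradients. By induction, the run on $f-\delta_0\operatorname{Re}\xi$ is $(\xi_t,\omega_t)$. ∎

### C.3 From Two Runs to FedNAG

Opposite deviations of two workers can cancel in the average. If they cancelled for every linear tilt of $f$, the final iterate would be affine in the tilt and would violate Theorem 2. The next lemma makes this quantitative.

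**Lemma 8.** *In the setting of Lemma 7, suppose $\delta_0\le\delta$ and $2\rho_0\le\rho$. Suppose also that, for an integer $J\ge2$,*

$$J\delta_0\le\rho_0,\qquad|\xi_x|\ge4\lambda\delta_0x,\qquad|\xi_x|\ge\frac{40\eta\rho_0}{J\theta^2}. \tag{13}$$

*Then some instance with two equally weighted workers in $\mathbb R^3$ has gap at least $|\xi_x|/(2J)$ at time $x$.*

*Proof.* For $0\le j\le J$, let $X_j$ be the $x$-th iterate of the run on $f^{(j)}=f-j\delta_0\operatorname{Re}\xi$. By evenness, $X_0$ has planar component zero. Hence $\|X_1-X_0\|\ge|\xi_x|$.

For $1\le j<J$, give the two workers the losses $f^{(j-1)}$ and $f^{(j+1)}$. These are $2\rho_0$-Lipschitz and have divergence $\delta_0$. Their average $f^{(j)}$ has a minimizer because $j\delta_0<\rho_0$. The gap of this instance is $\frac12\|X_{j+1}-2X_j+X_{j-1}\|$.

Let $B$ be the largest of these gaps. Then $X_{j+1}-X_j$ is within $2jB$ of $X_1-X_0$, so

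$$\|X_J-X_0\|\ge J|\xi_x|-J(J-1)B .$$

Theorem 2, applied to the $(J\delta_0,2\rho_0)$-pair on $f^{(0)}$ and $f^{(J)}$, gives

$$\|X_J-X_0\|\le J\lambda\delta_0x+10\eta\rho_0/\theta^2\le J|\xi_x|/2 .$$

Thus $B\ge|\xi_x|/(2J)$. ∎

### C.4 Choosing the Spirals

Constants below may depend on $(s,\gamma)$ in Case 1 and are absolute in Case 2. They never depend on $x,\delta_0,\delta,\rho$. In each case we check that

$$|\alpha|,\quad\frac1{|\alpha|},\quad\frac{|\mu|}{\theta^2},\quad\frac{\theta^2}{|\mu|},\quad\frac\theta{|z|-1}\quad\text{are bounded by constants.} \tag{14}$$

By (12), this implies $|\pi_t|\le C|z|^t$ and $|g_t|\le C\delta_0|z|^t$. We then verify (a) and (b) with $\rho_0=C_1\delta_0|z|^x$, for a large constant $C_1$.

**Case 1: $s>s^*$.** Take $z$ from Lemma 2 and $\beta_0=\beta$. Property (14) is immediate.

Put $\zeta=\mu/s$, so that $g_t=\beta\zeta\xi_t$. Since $\operatorname{Re}\zeta=|\zeta|^2$, we have $|\zeta|,|1-\zeta|\le1$, and $\zeta\xi$ is orthogonal to $(1-\zeta)\xi$ for every $\xi$.

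Choose $f_t=|g_t|^2/(2\beta)$ and $l_t=|\xi_t|+|\xi_{t+1}|$. By (11),

$$I=\pm\beta\langle\zeta\xi_t,(1-\zeta)\xi_{t'}\rangle .$$

This is zero if $t=t'$. Otherwise it is at least $-\beta|\xi_t||\xi_{t'}|\ge-\beta(L_t-L_{t'})^2$. Thus (a) holds. By (12), $l_t\le C\eta\delta_0r^t$, and hence $L_x\le C'\eta\delta_0r^x$. Thus (b) holds for large $C_1$.

**Case 2: $s\ge C_0\theta^2$.** Since $s\le1$, taking $C_0\ge40$ large makes $\theta$ as small as needed. Choose

$$z=1+(1+2\mathrm i)\theta,\qquad\beta_0=40\theta^2/\eta,\qquad\zeta=\mu/(40\theta^2).$$

Then $|z|\ge1+\theta$ and $g_t=\beta_0\zeta\xi_t$. As $\theta\to0$,

$$\frac\mu{\theta^2}\to2-6\mathrm i,\qquad\frac{1-z'}\theta\to2+2\mathrm i,\qquad\alpha\to\frac{2+2\mathrm i}{3+4\mathrm i},\qquad\operatorname{Re}\zeta-|\zeta|^2\to\frac1{40}.$$

For large $C_0$, therefore, (14) holds and $\operatorname{Re}\zeta-|\zeta|^2\ge1/50$. In particular, $|\zeta|,|1-\zeta|\le1$.

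Choose $l_t=6|\xi_{t+1}-\xi_t|$, $f_0=0$, and

$$f_{t+1}=f_t+\tfrac12\langle g_t+g_{t+1},\xi_{t+1}-\xi_t\rangle .$$

Let $A=|L_t-L_{t'}|/6$ be the length of the polygonal path between $\xi_t$ and $\xi_{t'}$. Along this path, $|g_j-g_t|\le\beta_0A$. Triples with equal signs therefore satisfy $I\ge-\frac32\beta_0A^2$. Changing one sign adds to $I$ the amount

$$2\beta_0\langle\zeta\xi_t,(1-\zeta)\xi_{t'}\rangle\ge2\beta_0\Big(\frac{|\xi_t|^2}{50}-|\xi_t|A\Big)\ge-25\beta_0A^2 .$$

In all cases $I\ge-36\beta_0A^2$, which is (a).

The inputs of the spiral are $-\delta_0\pi_t$, so (3) gives $l_t\le C\eta n_t\delta_0|z|^t$. Using $n_t\le1/\theta$ and $|z|-1\ge\theta$, we get $L_x\le C\eta\delta_0|z|^x/\theta^2$. Thus (b) holds for large $C_1$.

**Both cases.** By (14), $|z|^x\ge e^{c\theta x}$. By (12) and (14), there are constants $c_1,C_2$ such that

$$|\xi_x|\ge c_1\eta\delta_0|z|^x/\theta^2\qquad\text{whenever }\theta x\ge C_2 .$$

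Fix an integer $J\ge\max\{2,40C_1/c_1\}$. Enlarge $C_2$ so that $\theta x\ge C_2$ also implies $C_1|z|^x\ge J$ and $c_1|z|^x\ge4\theta x$. Then (13) holds. Lemma 8 with $\delta_0=\min\{\delta,\rho/(2C_1|z|^x)\}$ gives

$$H(x)\ge\frac{c_2\eta}{\theta^2}\min\{\delta|z|^x,\rho\}\qquad\text{whenever }\theta x\ge C_2. \tag{15}$$

*Proof of Theorem 3.* The upper bound follows from Theorem 1 if $r=1$, and from the smaller of Theorems 1 and 2 if $r>1$.

Lemma 5 gives $H(x)\ge c\eta\delta x$ for all $x\ge2$. This proves the lower bound when $r=1$ or $\theta x<C_2$, since $r^x$ is then bounded by a constant. In the remaining case, combine it with (15) for Case 1. ∎

*Proof of Theorem 4.* Use Case 2. Since $\rho/\delta\ge2$, a large enough $C_0$ ensures $\theta x\ge\max\{C_2,8\}$ and $|z|^x\ge2^{\theta x}\ge\rho/\delta$. Then (15) gives $H(x)\ge c_2\eta\rho/\theta^2$.

Also $\delta/(2\beta)\le\eta\delta/\theta^2$, so Lemma 5 gives $H(x)\ge\eta\delta x/(4\theta)$. Averaging the two bounds completes the proof. ∎

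## Appendix D: Proof of Theorem 5

By (5), the map $w\mapsto w-\eta\nabla F(w)$ is nonexpansive. In FedAvg, the distance from worker $i$ to the virtual run therefore grows by at most $\eta\delta_i$ per iteration. Together with Lemma 5 at $\gamma=0$, this gives $\hat H(x)=\Theta(\eta\delta x)$ for $x\ge2$.

Put $K=\rho/\delta\ge2$. Theorem 3 yields

$$H(x)/\hat H(x)=\Theta\big(1+\min\{r^x,K\}/x\big).$$

This is $\Theta(1)$ if $r=1$.

Suppose $r>1$. For $x\ge\log_rK$, the last term is at most $K/\log_rK$. For $2\le x\le\log_rK$, convexity of $r^x/x$ bounds it by $\max\{r^2/2,K/\log_rK\}$. Both bounds are $O(K/\ln K)$, and $x=\max\{2,\lceil\log_rK\rceil\}$ attains this order. ∎
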